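# Consequentialist cooperation with hostile partners: the best safety level and the cost of not seeing actions

Claude

*Autonomous unpublished manuscript*

## Abstract

A consequentialist conditional cooperator decides when to punish by looking only at its own rewards. Peysakhovich and Lerer showed that such an agent can discourage defection, and asked whether it can also withstand a partner who wants to harm it. We answer this for finite partially observed Markov games in which cooperation is jointly optimal and each player can hold the other to the cooperative rate. We find the highest payoff rate that an agent can secure from every start state while also capping its partner at the cooperative rate. A rule driven by the agent's own running total attains it.

When transients are bounded, the rule's error in expected total reward over $n$ rounds is $O(n^{2/3}\log^{1/3}n)$. We prove that this exponent is optimal. In one fixed game that mixes in two steps, every agent who sees only its own actions and rewards has error $\Omega(n^{2/3})$, while an agent who also sees its partner's actions has error $O(\sqrt n)$. The partner in this game observes only when the agent changes action. For repeated matrix games, the optimal error in the worst case over games is $\Theta(\sqrt{n\log n})$.

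## 1 Introduction

An agent in a social dilemma often cannot see what its partner does, but it can usually see what it earns. Peysakhovich & Lerer (2018) turn this into a strategy called consequentialist conditional cooperation (CCC). The agent follows a cooperative policy $\pi^C$ while its average reward is above a threshold, and a selfish policy $\pi^D$ otherwise. In their class of ergodic games, CCC cooperates with a cooperator in the long run, and a partner who keeps it below the threshold does not profit.

CCC has no defense against a partner who is willing to pay in order to do damage. Such a partner can provoke $\pi^D$ and then choose whatever hurts $\pi^D$ most. Peysakhovich and Lerer leave robustness to these partners as an open direction. The difficulty is that a good punishment may be unsafe, and a safe policy may not punish. An agent who retreats whenever it is hurt invites a selfish partner to act hostile. It also cannot see its partner's payoff, so it cannot check whether this is happening.

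We determine how much robustness is possible and how long it takes to obtain. We call an agent's *error* the larger of two worst-case amounts: its expected shortfall below a safety target, and its partner's expected excess over the cooperative payoff.

First, we find the best safety target $v^*$ for which the error is $o(n)$ from every start state. We assume that cooperation is jointly optimal and that each player can hold the other to the cooperative rate. The strategy replaces $\pi^D$ by a family of *spiteful* strategies, which maximize the agent's reward minus $\beta$ times the partner's. The agent's own running total is enough to choose $\beta$, and the partner's payoff is never estimated. The error is $O(\sqrt{n\log n})$ in repeated matrix games and $O(n^{2/3}\log^{1/3}n)$ in Markov games with bounded transients.

Second, we show that the slower rate is unavoidable for a consequentialist. We construct a game, Patrol, with four actions for the agent and ten for the partner. Its rewards and transitions are deterministic, it mixes in two steps, and it meets all the assumptions made for CCC. Its partner sees only when the agent changes action. Safety alone and deterrence alone can each be had with no error. Together they force error $\Omega(n^{2/3})$ on every agent who sees only its own actions and rewards, however much memory it has. An agent who also sees its partner's actions has error $O(\sqrt n)$.

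Peysakhovich and Lerer attribute the slowness of CCC to noisy rewards and slow mixing. Patrol has neither. Once robustness is required, seeing intentions can change the exponent of the error.

Third, we show that the logarithm in the matrix-game rate is necessary, using a $3\times4$ game whose payoffs depend on the horizon.

### 1.1 Related Work

Conditioning on average payoffs goes back to Smale (1980), whose strategies use both players' averages. Statistical triggers go back to Radner (1981), and Capitaine et al. (2026) give recent versions for observed actions. Hao et al. (2018) constrain both players' payoffs in the Prisoner's Dilemma with observed actions. Roman et al. (2021) study the trade-off between safety and cooperation.

Our two requirements form an approachability problem (Blackwell, 1956) in which one coordinate is observed and the other is hidden. With observed actions, Blackwell's strategy has error $O(\sqrt n)$ in matrix games. The extensions to Markov games by Shimkin & Shwartz (1993) and Yu et al. (2021) steer by the whole payoff vector.

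Under partial monitoring, being able to enforce each linear combination of the requirements does not in general let one enforce them together (Perchet, 2011). The closest earlier result is Proposition 2 of Mannor et al. (2013), which builds on Kohlberg (1975). It says that linear combinations do suffice under an "upper-right-corner" property, and it implies that $v^*$ is attainable in matrix games. Their strategy estimates the signal distribution of every action. The optimal general bound for polytopes under partial monitoring gives total error $O(n^{2/3})$, measured by distance to the target (Kwon & Perchet, 2017). For our problem and for expected totals, we obtain the sharp order $\sqrt{n\log n}$ with no dependence on the number of actions. We also cover hidden states.

Our proofs borrow several ideas. Updating a Lagrange multiplier from constraint feedback is standard (Neely, 2010), and our multiplier has the form of a bettor's wealth (Orabona & Pál, 2016). Hiding a small bias behind a persistent random offset comes from lower bounds for bandits with switching costs (Cesa-Bianchi et al., 2013; Dekel et al., 2014). There the offset cancels out of the regret. Our targets are fixed, so the agent could profit from the offset, and the new step is a hidden side bet that removes this profit. Our strategy for observed actions adapts the shrinking dartboard of Geulen et al. (2010).

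## 2 Robust Consequentialist Strategies

**Definition 1.** A finite two-player **partially observed Markov game** has finite sets of states, actions, observations and reward values, with rewards in $[0,1]$. In each round, the state and the two actions determine the joint law of the next state, the two observations and the two rewards. We include each player's latest observation in the state.

Player 1 is the *agent* and player 2 is the *partner*. A *policy* maps a player's latest observation to a mixed action. A *strategy* may also use the clock, private randomness, and all of that player's past observations and actions. The agent's strategy may use its own past rewards. The partner's rewards may or may not be part of the partner's observations. We write $R^i_t$ for player $i$'s total reward in the first $t$ rounds.

**Assumption 1 (Efficient Cooperation).** There are policies $(\pi_1^C,\pi_2^C)$ and rates $\rho_1,\rho_2\in[0,1]$ such that, from every state, these policies give $\mathbb E R^i_m\ge\rho_im-o(m)$. Uniformly over start states and pairs of strategies, $\mathbb E[R^1_m+R^2_m]\le(\rho_1+\rho_2)m+o(m)$.

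**Assumption 2 (Threats).** Each player has a strategy that holds the other player $j$ to $\mathbb E R^j_m\le\rho_jm+o(m)$, uniformly over start states and strategies of $j$.

These are the roles of $\pi^C$ and $\pi^D$ in CCC, except that we require them to hold against strategies with memory.

**Definition 2.** The **error** of an agent's strategy at safety level $v$ and horizon $n$ is the least $\Delta\ge0$ such that, from every start state and against every partner strategy,
$$\mathbb E R^1_n\ge vn-\Delta\qquad\text{and}\qquad \mathbb E R^2_n\le\rho_2n+\Delta .$$

For $\beta\ge0$, let
$$V_m(\beta)=\max_{\sigma}\min_{s,\tau}\ \mathbb E\big[R^1_m-\beta R^2_m\big],$$
where $\sigma$ is the agent's strategy, $s$ is the start state and $\tau$ is the partner's strategy. The agent can play one optimal strategy after another, so $V_m(\beta)$ is superadditive in $m$. Hence $V(\beta)=\lim_m V_m(\beta)/m=\sup_mV_m(\beta)/m$ exists. Define
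$$v^*=\inf_{\beta\ge0}\ \{V(\beta)+\beta\rho_2\}.$$
Assumption 2 gives $V(\beta)\ge-\beta\rho_2$ and $V(0)\le\rho_1$, so $0\le v^*\le\rho_1$.

**Theorem 1.** *Under Assumptions 1 and 2, the agent has a strategy with error $o(n)$ at level $v^*$. It chooses among $\pi^C_1$ and the maximizers of $V_m(\beta)$ using only the clock and its own total reward since a scheduled restart. From every start state, the following hold almost surely.*

1. ***Cooperation Holds:*** *If the partner follows $\pi_2^C$, the agent follows $\pi_1^C$ in all but finitely many rounds.*
2. ***Cheating Is Capped:*** *Against any partner, $\limsup R^2_t/t\le\rho_2$.*
3. ***Attacks Are Contained:*** *Against any partner, $\liminf R^1_t/t\ge v^*$.*

*Conversely, for each $v>v^*$ there is $c>0$ such that every strategy has error at least $cn$ at level $v$, for every $n$.*

The level $v^*$ can be strictly below the maximin value $V(0)$. Here and in Section 4 we use integer payoffs, which one affine map takes into $[0,1]$. Start from the Prisoner's Dilemma with payoffs $(4,4)$, $(0,5)$, $(5,0)$ and $(3,3)$. Give the partner a third action that yields $(0,5)$ against $C$ and $(-3,2)$ against $D$. The agent's maximin value is $0$. To hold the third action to a payoff of $4$, it must defect a third of the time, so $v^*\le-1$. CCC earns $-3$ per round against this action.

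## 3 Finite-Time Implementation

In finite time we need to know how closely a block of $m$ rounds approximates the long run.

**Definition 3.** A pair $(m,\delta)$ with $\delta\ge0$ **certifies** a level $v\in[0,\rho_1]$ if the following hold from every start state.

- **(C1)** Under $(\pi^C_1,\pi^C_2)$, $\ \mathbb E R^i_m\ge(\rho_i-\delta)m$ for $i=1,2$.
- **(C2)** Under any pair of strategies, $\ \mathbb E[R^1_m+R^2_m]\le(\rho_1+\rho_2+\delta)m$.
- **(C3)** For each $\beta>0$ the agent has a strategy $\sigma^\beta$, the same for all start states, such that against every partner
$$\mathbb E[R^1_m-\beta R^2_m]\ge\big(v-\delta-\beta(\rho_2+\delta)\big)m .$$

The policies of CCC are trained with weights $1$ and $0$ on the partner's reward. The strategies $\sigma^\beta$ extend this family to negative weights, and they may use memory within a block. They need not be exactly optimal, since $\delta$ absorbs their suboptimality.

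> **Algorithm 1: Robust CCC as Agent 1**
>
> **Input:** horizon $n$, level $v$, a certificate $(m,\delta)$ with $m\le n$, $\pi_1^C$, and the strategies $\sigma^\beta$.
>
> Set $K=\lceil n/m\rceil$, $\ L=\ln(3n)$, $\ b=\sqrt{KL}$ and $\eta=\sqrt{L/K}$.
>
> **For** $k=0,\dots,K-1$, with $R$ the agent's total reward so far:
>
> - **If** $R/m\ge(\rho_1-\delta)k-b$, follow $\pi_1^C$ for $m$ rounds.
> - **Else** run a fresh copy of $\sigma^\beta$ for $m$ rounds, where
> $$\beta=\exp\!\Big(\eta\big(R/m-(v-\delta)k\big)+4\eta^2k+3L\Big).$$

Below the cooperation threshold, the agent's spite grows exponentially with its surplus over the safety line. It punishes hard while it can afford to, and turns toward self-protection as the surplus runs out.

**Theorem 2.** *If $(m,\delta)$ certifies $v$, then at every horizon $t\le n$ Algorithm 1 has error at level $v$ at most*
$$2\delta n+13\sqrt{nm\ln(3n)} .$$
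*Suppose the partner follows $\pi_2^C$, either always or for as long as its own total passes the same test with $\rho_2$ in place of $\rho_1$. Then both players cooperate throughout with probability at least $1-n^{-2}$.*

The second statement covers self-play. Two cases of the first are of particular interest.

**Repeated matrix games.** Here reward distributions depend only on the current actions, and $\pi^C$ is an action pair with the largest expected sum. Then $V(\beta)=V_1(\beta)$ is the value of a matrix game. So $v^*$ does not depend on what the players observe, and $(1,0)$ certifies it. The error is at most $13\sqrt{n\ln(3n)}$.

**Bounded transients.** We say that transients are bounded if there is a constant $H$ such that $(m,H/m)$ certifies $v^*$ for every $m$. Taking $m=\lceil(n/\ln 3n)^{1/3}\rceil$ gives error $O(n^{2/3}\log^{1/3}n)$.

## 4 Examples

### 4.1 Example: Patrol

The agent can cooperate, defect, or patrol one of the two banks $a\in\{-1,+1\}$ of a lake. The partner can cooperate, defect, or carry out one of eight raids $(\theta,w,z)\in\{-1,+1\}^3$. A *patrol* is a maximal run of rounds spent on one bank, and its first round is lost to travel. The table lists the agent's reward first.

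| | $C$ | $D$ | raid $(\theta,w,z)$ |
|---|---|---|---|
| $C$ | $4,\ 4$ | $0,\ 5$ | $0,\ \ 4+\theta$ |
| $D$ | $5,\ 0$ | $3,\ 3$ | $-3,\ \ 2$ |
| bank $a$, first round | $-1,\ 4$ | $-1,\ 4$ | $-1,\ \ 4$ |
| bank $a$, later round | $0,\ 4$ | $1,\ 4$ | $\theta+aw,\ \ 4+az$ |

The state is the agent's last action, together with a bit saying whether it differed from the one before. The partner observes this bit and nothing else. In particular, it does not see its rewards during play. The agent's observation is constant, so its strategies use only its own actions and rewards.

Patrol meets the assumptions made for CCC:

- A policy of the agent plays independent actions, so the state forgets its initial value in two rounds.
- Only $(C,C)$ reaches the largest sum, $8$. Thus $\rho_1=\rho_2=4$, and cooperative policies are exchangeable.
- Mutual defection is an equilibrium worth $3$ to each player.
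- Every round of defection against a cooperator is profitable.

Assumptions 1 and 2 also hold. We show in the appendix that transients are bounded and that $v^*=0$, which is the agent's maximin value. Always playing $C$ meets the safety requirement exactly, and always playing $D$ meets the cap exactly.

**Theorem 3.** *In Patrol, at level $v^*=0$, the following hold for every horizon $n$.*

1. ***Consequences Are Slow:*** *Every strategy that uses only the agent's own actions and rewards has error greater than $n^{2/3}/3072$.*
2. ***Intentions Are Fast:*** *If the agent also sees the partner's past actions, it has a strategy with error at most $13\sqrt n$ that always cooperates with a cooperator.*

The mean of $\theta$ determines what the agent should do. If it is positive, the agent must patrol or the partner earns too much. If it is negative, patrolling loses money. The partner hides this mean behind a bias in $w$, which it redraws whenever the agent moves. A whole patrol then yields only one noisy sample of the mean. The agent could turn the bias into income by lingering on the better bank, but the side bet $z$ makes this pay the partner too. Telling means $\pm\varepsilon$ apart therefore takes about $\varepsilon^{-2}$ trips, and ignorance costs about $\varepsilon n$. These balance at $n^{2/3}$.

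### 4.2 Example: Risky Patrol

We now remove the state and make the rewards noisy. The agent has actions $C$, $D$ and a single patrol action $P$. The partner has $C$, $D$ and two raids $\theta=\pm1$. Rows $C$ and $D$ are as in Patrol. Action $P$ always pays the partner $4$. It pays the agent $0$ against $C$ and $1$ against $D$. Against raid $\theta$ it pays a random sign with mean $d\theta$, where $0<d\le1/2$. This is a repeated matrix game with $v^*=0$.

**Theorem 4.** *Let $n$ be sufficiently large and $d=\frac12\sqrt{(\ln n)/n}$. In Risky Patrol, every strategy that uses only the agent's own actions and rewards has error greater than $\frac18\sqrt{n\ln n}$ at level $v^*$ and horizon $n$.*

Algorithm 1 is therefore minimax optimal over repeated matrix games, up to a universal constant. Keeping the entire reward history would not improve the order of its worst-case error.

## 5 Conclusion, Limitations and Future Work

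Under our assumptions, an agent's own running total is enough to combine cooperation and deterrence with the best compatible safety level. With bounded transients, the worst-case error has exponent $2/3$. A single small game attains this exponent, and in that game observing actions reduces the error to $O(\sqrt n)$.

The results have limits. Like CCC, Algorithm 1 is a strategy to commit to, and we do not claim that it forms an exact equilibrium. Finding the strategies $\sigma^\beta$ requires solving zero-sum partially observed games, which may be expensive. Our finite-time error bounds concern expected totals, and a factor of $\log^{1/3}n$ separates the upper and lower bounds for Markov games.

Finally, Patrol relies on the partner not seeing its rewards during play, since they would reveal the agent's bank. We do not know whether a fixed game can show the same separation when both players see their own rewards.

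## 6 Technical Appendix

### 6.1 Proof of Theorem 2

The idea is that $\mu=1/\beta$ is a price. By (C3), the partner pays at least $\mu$ for each unit of damage it inflicts, and recovers at most $\mu$ for each unit it repairs. The price rises exponentially with the damage. The partner therefore cannot afford much damage, and it cannot profit by alternating damage and repair.

Number the blocks from $1$, and let $r_k,u_k\in[0,1]$ be the agent's and the partner's average rewards in block $k$. Define
$$x_k=v-\delta-r_k,\qquad y_k=u_k-\rho_2-\delta,\qquad q_k=\rho_1-\delta-r_k,$$
with partial sums $X_k,Y_k,Q_k$. Put
$$\mu_k=\exp(\eta X_k-4\eta^2k-3L).$$
Block $k$ is cooperative if $Q_{k-1}\le b$. Otherwise it uses $\beta=1/\mu_{k-1}$.

Write $\mathbb E_k$ for expectation given the complete history before block $k$. Given this history, the partner's continuation is a strategy from the current state. So (C2) and (C3) give
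$$\mathbb E_k[y_k-q_k]\le\delta\quad\text{always},\qquad \mathbb E_k[y_k+\mu_{k-1}x_k]\le0\quad\text{if }Q_{k-1}>b. \tag{1}$$

**(Part 1: cooperation)** Suppose both players follow $\pi^C$ unconditionally. By (C1), $\mathbb E_kq_k\le0$, and $q_k$ lies in an interval of length one. The maximal Azuma–Hoeffding inequality gives
$$\Pr\big(\max_{k\le K}Q_k>b\big)\le e^{-2b^2/K}=(3n)^{-2}.$$
The same bound holds for the partner's test. Actual play agrees with unconditional cooperation until a test fails, so a union bound proves the claim.

**(Part 2: the price)** The error never exceeds $n$, so the stated bound is trivial if $\delta>1$ or $K<16L$. Assume otherwise. Then $x_k,y_k,q_k\in[-2,1]$, $\ \eta\le1/4$ and $b\ge4$. We also have $\eta K=L/\eta=b$ and $\eta b=L$.

For $|h|\le1/2$ we have $e^{h-h^2}\le1+h$. Taking $h=\eta x_k$, so that $h^2\le4\eta^2$, gives
$$\mu_k-\mu_{k-1}\le\eta\,\mu_{k-1}x_k. \tag{2}$$
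Since $v\le\rho_1$, we have $X_k\le Q_k$. Therefore
$$Q_k\le2b\quad\Longrightarrow\quad\mu_k\le e^{-L}\le1/K. \tag{3}$$

**(Part 3: safety)** In a spiteful block, (1) and $y_k\ge-2$ give $\mathbb E_k[\mu_{k-1}x_k]\le2$. In a cooperative block the same bound follows from (3). Summing (2), for $k\le K$,
$$\mathbb E\mu_k\le1+2\eta K\le e^L.$$
By Jensen's inequality, $\eta\,\mathbb EX_k-4\eta^2k-3L\le L$. Hence $\mathbb EX_k\le8b$, that is,
$$\mathbb ER^1_{km}\ge(v-\delta)km-8bm .$$

**(Part 4: the cap)** We interpolate between the two inequalities in (1). Let $\psi(0)=0$, and let $\psi'$ equal $1$ on $(-\infty,b]$, fall linearly to $0$ on $[b,2b]$, and vanish afterwards. Then $\psi\le3b/2$, and for $|q|\le2$,
$$\psi(Q+q)\ge\psi(Q)+\psi'(Q)q-2/b .$$
Define $\Phi_k=Y_k-\psi(Q_k)+\mu_k/\eta$. Write $p=\psi'(Q_{k-1})$ and $\mu=\mu_{k-1}$. By (2),
$$\Phi_k-\Phi_{k-1}\le p\,(y_k-q_k)+(1-p)(y_k+\mu x_k)+p\mu x_k+2/b .$$

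We bound the first three terms:

- The first has conditional mean at most $\delta$, by (1).
- The second is nonzero only if $Q_{k-1}>b$, and then its conditional mean is at most $0$, by (1).
- The third is nonzero only if $Q_{k-1}<2b$, and then it is at most $1/K$, by (3).

Also $\Phi_0\le1/(K\eta)\le1$ and $K/b\le b$. It follows that
$$\mathbb EY_k\le\mathbb E\Phi_k+3b/2\le1+k\delta+1+2b+3b/2\le k\delta+4b .$$
That is, $\mathbb ER^2_{km}\le(\rho_2+2\delta)km+4bm$.

For a general $t\le n$, the unfinished block adds at most $m\le bm$ to either error. Since $K\le2n/m$, the total is at most $2\delta n+9\sqrt{2nmL}\le2\delta n+13\sqrt{nmL}$. ∎

### 6.2 Proof of Theorem 1

**(Part 1: certificates)** For $\lambda\in[0,1]$, let
$$f_m(\lambda)=\tfrac1m\max_\sigma\min_{s,\tau}\mathbb E[\lambda R^1_m-(1-\lambda)R^2_m].$$
These functions are 2-Lipschitz and converge pointwise by superadditivity, so they converge uniformly. At $\lambda=1/(1+\beta)$, the limit is $\lambda V(\beta)\ge\lambda v^*-(1-\lambda)\rho_2$. Thus there are $\delta_m\to0$ such that, for all $\lambda\in(0,1]$,
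$$f_m(\lambda)\ge\lambda v^*-(1-\lambda)\rho_2-\delta_m .$$
Dividing by $\lambda$ gives (C3). By Assumption 1 we can enlarge $\delta_m$ so that (C1) and (C2) hold too, while keeping $\delta_m\to0$.

**(Part 2: restarts)** Divide time into epochs of lengths $1,2,3,\dots$. In epoch $j$, run Algorithm 1 with horizon $j$, level $v^*$, $m=\lceil\sqrt j\rceil$ and $\delta=\delta_m$. By Theorem 2, the error in epoch $j$ is $o(j)$, uniformly over the past and the partner. The first $J$ epochs last $J(J+1)/2$ rounds, and an unfinished epoch adds $O(J)$. The overall error is therefore $o(n)$.

Each player's total in epoch $j$ differs from its conditional mean by at most $j$. By Azuma–Hoeffding and Borel–Cantelli, these differences sum to $o(J^2)$ almost surely. This proves statements 2 and 3. Against a cooperator, cooperation fails in epoch $j$ with probability at most $j^{-2}$, so Borel–Cantelli gives statement 1.

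**(Part 3: converse)** If $v>v^*$, choose $\beta$ with $v>V(\beta)+\beta\rho_2$. Any strategy with error $\Delta$ shows that
$$nV(\beta)\ge V_n(\beta)\ge(v-\beta\rho_2)n-(1+\beta)\Delta .$$
Hence $\Delta\ge n\,(v-V(\beta)-\beta\rho_2)/(1+\beta)$. ∎

### 6.3 The Safety Level of Patrol

The *$\lambda$-lottery* selects $C$ with probability $\lambda$ and each bank with probability $(1-\lambda)/2$. A *reshuffle* is one round of $D$ followed by one round of an action drawn from this lottery. The second round is always a change, so the partner learns nothing about the draw. A reshuffle, complete or not, costs the agent at most $4$ and gives the partner no net excess over $4$ per round.

Assign $\theta=0$ to the partner's action $C$ and $\theta=1$ to its action $D$. Suppose the agent repeats an action that is distributed as the $\lambda$-lottery, independently of the partner's current action. By the table, the rewards $r$ and $u$ of the agent and the partner satisfy
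$$\mathbb E r\ge(1-\lambda)\theta,\qquad \mathbb Eu-4=\lambda\theta . \tag{4}$$

Let $\sigma^\beta$ reshuffle once with $\lambda=1/(1+\beta)$ and then repeat its action. By (4), $\mathbb E[r-\beta(u-4)]\ge0$ from the third round on. So $\mathbb E[R^1_m-\beta(R^2_m-4m)]\ge-4$, and $(m,4/m)$ certifies level $0$ in the units of the table. A raid with $\theta=-1$ holds the agent to at most $0$. Hence $v^*=V(0)=0$, and transients are bounded.

### 6.4 Proof of Theorem 3

**Consequences Are Slow.** We build two partners against whom an agent with small error must patrol for different amounts of time. We then show that it cannot afford enough patrols to tell them apart.

Start in a state where the agent's last action was $C$. Put $\varepsilon=n^{-1/3}/64$, and suppose some strategy has error at most $\Delta=\varepsilon n/48=n^{2/3}/3072$.

**(Part 1: the partners)** Let $f(x)=2\cos^2(\pi x)$ on $[-\frac12,\frac12]$, and $f=0$ elsewhere. This is a symmetric probability density. Partner $s\in\{+1,-1\}$ holds a number $W$. It draws $W$ from $f$ at the start, and draws it afresh whenever it observes a change of action. In every round it raids. Given $W$, it draws $(\theta,w)$ with probability
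$$\tfrac14(1+s\varepsilon\theta+Ww),$$
and independently draws $z$ with mean $\gamma_sW$, where $\gamma_+=1$ and $\gamma_-=2$. Thus $\theta$ has mean $s\varepsilon$ and $w$ has mean $W$.

**(Part 2: what the agent must do)** Let $N_C$ and $N_D$ count the agent's rounds of $C$ and $D$. Let $J$ count the first rounds of patrols and $N$ the later rounds, so that $N_C+N_D+J+N=n$. Let $G$ be the sum of $aW$ over the later rounds. Against partner $s$, the two guarantees read
$$\mathbb E_s[J+3N_D-s\varepsilon N-G]\le\Delta, \tag{5}$$
$$\mathbb E_s[s\varepsilon N_C+\gamma_sG-2N_D]\le\Delta. \tag{6}$$

For $s=+1$, add (5) and (6) and substitute for $N_C$. The term $G$ cancels, leaving
$$(1-\varepsilon)\,\mathbb E_+[J+N_D]+\varepsilon\,(n-2\,\mathbb E_+N)\le2\Delta .$$
Since $N\le n$ and $\varepsilon\le1/64$, this implies
$$\mathbb E_+N\ge\frac n2-\frac n{48},\qquad \mathbb E_+J\le\frac{2\Delta+\varepsilon n}{1-\varepsilon}\le\frac54\varepsilon n. \tag{7}$$

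For $s=-1$, add (5) and half of (6). Again $G$ cancels. Dropping nonnegative terms gives $\varepsilon\,\mathbb E_-[N-N_C/2]\le3\Delta/2$. As $N_C\le n-N$, we obtain $\mathbb E_-N\le n/3+n/48$. Therefore
$$\mathbb E_+N-\mathbb E_-N\ge n/8. \tag{8}$$

**(Part 3: what the agent can learn)** Outside the later rounds of patrols, the agent's rewards are determined by its own actions. The first round of a patrol is a change of action. So the partner draws a new $W$ after the bank $a$ has been chosen, and keeps it through all later rounds of that patrol.

For the $j$-th patrol, put $\xi_j=s\varepsilon+aW$. Given $\xi_j$, the rewards in its later rounds are independent and equal $2$, $0$ and $-2$ with probabilities
$$\frac{1+\xi_j}4,\qquad\frac12,\qquad\frac{1-\xi_j}4 .$$
By the symmetry of $f$, the variable $\xi_j$ has density $f(\cdot-s\varepsilon)$ whatever the past and the bank. The agent's history can thus be generated from an i.i.d. sequence $\xi_1,\xi_2,\dots$ with this density, by a randomized procedure that does not depend on $s$. The procedure reads $\xi_j$ only after the $j$-th patrol has begun.

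Let $k=\lfloor25\varepsilon n\rfloor$ and $A=\{J\le k\}$. The variable $N\mathbf 1_A\in[0,n]$ can be generated from $\xi_1,\dots,\xi_k$ alone.

The function $\sqrt f$ is absolutely continuous, and its derivative has $L^2$ norm $\pi$. Hence
$$\big\|\sqrt{f(\cdot-\varepsilon)}-\sqrt{f(\cdot+\varepsilon)}\big\|_2\le2\pi\varepsilon .$$
The Hellinger distance $\|\sqrt p-\sqrt q\|_2$ bounds total variation, and its square is subadditive over products. So the two laws of $(\xi_1,\dots,\xi_k)$ are at total variation distance at most
$$2\pi\varepsilon\sqrt k\le10\pi\varepsilon^{3/2}\sqrt n=10\pi/512<0.062 .$$
By (7) and Markov's inequality, $\Pr_+(A^c)\le0.05$. Thus
$$\mathbb E_+N\le\mathbb E_+[N\mathbf 1_A]+0.05n\le\mathbb E_-N+0.112n,$$
which contradicts (8).

**Intentions Are Fast.** An agent who sees $\theta$ can adjust its lottery gradually while rarely moving. We must also check that the timing of its moves does not reveal its position.

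Let $\eta=n^{-1/2}$. The agent plays $C$ until the partner first plays something else, and then reshuffles. Call a subsequent round *settled* if it is not part of a reshuffle. In a settled round the agent repeats its last action. Let $\Theta$ be the sum of $\theta$ over past settled rounds, and let $\lambda=1/(1+e^{\eta\Theta})$. Every reshuffle uses the current $\lambda$.

After a settled round with value $\theta$, the agent updates $\Theta$. It keeps its action with probability $e^{-\eta(1+\theta)}$ if that action is $C$, and with probability $e^{-\eta}$ if it is a bank. Otherwise it reshuffles.

**(Part 1: the position stays hidden)** Condition on the partner's past actions and private randomness, and on all past decisions to keep or reshuffle. We claim that the action in a settled round is distributed as the current $\lambda$-lottery. This holds just after a reshuffle. The bits seen by the partner are determined by the start state and the decisions, so its next action is conditionally independent of the agent's. A decision to keep multiplies the odds of $C$ against each bank by $e^{-\eta\theta}$, which is exactly the update of $\lambda$. The claim follows by induction, so (4) applies in every settled round.

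**(Part 2: the error)** Let $F(\Theta)=-\eta^{-1}\ln(1+e^{-\eta\Theta})$. Then $F'=\lambda$, $\ F''\ge-\eta/4$, $\ F(\Theta)\le\min(0,\Theta)$ and $F(0)=-(\ln2)/\eta$. In each settled round,
$$\lambda\theta\le F(\Theta+\theta)-F(\Theta)+\eta/8 .$$
Summing over settled rounds, with $\Theta$ now the final value,
$$\sum\lambda\theta\le\min(0,\Theta)+(\ln 2+\tfrac18)\sqrt n .$$
So both $\sum\lambda\theta$ and $-\sum(1-\lambda)\theta=\sum\lambda\theta-\Theta$ are at most $\sqrt n$. By (4), settled rounds contribute at most $\sqrt n$ to either error.

Each settled round triggers a reshuffle with probability at most $2\eta$. Reshuffles therefore cost the agent at most $4(1+2\sqrt n)$ in expectation, and they give the partner no excess. The opening phase costs the agent nothing and gives the partner an excess of at most $1$. The error is at most $9\sqrt n+4\le13\sqrt n$. ∎

### 6.5 Proof of Theorem 4

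We first check that $v^*=0$. Playing $C$ with probability $d/(d+\beta)$ and $P$ otherwise gives $\mathbb E[r-\beta(u-4)]\ge0$ against each of the partner's four actions. The raid $\theta=-1$ holds the agent's expected reward to at most $0$.

Suppose a strategy has error at most $\Delta=dn/4=\frac18\sqrt{n\ln n}$. Let $\Pr_\pm$ be the laws of the agent's history against the constant raids $\theta=\pm1$. Let $N_C,N_D,N_P$ count its actions, and put $A=\{N_P<n/2\}$.

Against $\theta=+1$, the guarantees give $\mathbb E_+[3N_D-dN_P]\le\Delta$ and $\mathbb E_+[N_C-2N_D]\le\Delta$. Adding them,
$$\mathbb E_+[N_C+N_D]\le2\Delta+dn=3dn/2 .$$
Markov's inequality gives $\Pr_+(A)\le3d$. Against $\theta=-1$, safety gives $\mathbb E_-N_P\le\Delta/d=n/4$, so $\Pr_-(A)\ge1/2$.

Only the rewards from $P$ distinguish the two partners. By the chain rule for relative entropy,
$$\mathrm{KL}({\Pr}_-\,\|\,{\Pr}_+)=\mathbb E_-[N_P]\;d\ln\frac{1+d}{1-d}\le\frac n4\cdot3d^2=\frac3{16}\ln n .$$
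Applying the data-processing inequality to the event $A$ gives
$$\mathrm{KL}({\Pr}_-\,\|\,{\Pr}_+)\ge\frac12\ln\frac1{3d}-\ln2=\Big(\frac14-o(1)\Big)\ln n .$$
These two bounds are incompatible for large $n$. ∎
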